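\documentclass{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{An exact growth criterion for the gains of linear observers and differentiators with a predefined settling time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear output injection with time-varying gains can drive the estimation error of a perturbed chain of $n\geq2$ integrators to zero at a user-defined time $T_c$. In the linear designs of Aldana-L\'opez et al., the largest gain reaches the order $(T_c-t)^{-n}$, whereas the known general lower bound only says that the gains are not integrable. Here, we determine exactly which growth is needed when the measurement is noise-free. Gains bounded by a positive continuous function $\kappa$ can achieve convergence at $T_c$ if and only if $\int_0^{T_c}(T_c-t)^{n-2}\exp(\int_0^t\kappa)\,dt=\infty$. In particular, the bound $c/(T_c-t)$ is feasible if and only if $c\geq n-1$. The condition is necessary for the first gain of every linear design, however large the other gains are, and for nonlinear injections bounded by $\kappa$ times the output error. The design attaining it adds no states and rejects every bounded disturbance in the last equation. We extend the criterion to linear unknown input observers for linear time-invariant plants, where a trace replaces the first gain and the strong observability index replaces $n$.
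\end{abstract}

\begin{IEEEkeywords}
Prescribed-time, time-varying gains, lower bounds, unknown input observers, online differentiators
\end{IEEEkeywords}

\section{Introduction}

Estimation under a time constraint calls for observers whose error vanishes by a user-defined time $T_c$, whatever the initial condition. One way to impose such an Upper Bound on the Settling Time (\textit{UBST}) is to let the gains grow as $T_c$ approaches~\cite{Song2017,Holloway2019}. Aldana-L\'opez, G\'omez-Guti\'errez, Angulo and Defoort~\cite{Aldana2020} developed this idea into a methodology for perturbed chains of $n$ integrators, in which the $i$-th correction term is multiplied by the $i$-th power of a scalar gain. With linear correction terms the gains diverge at $T_c$, and it is natural to ask how fast they have to diverge. Three groups of results bear on this question without deciding it.

First, the linear observers of~\cite{Holloway2019,Aldana2020,Aldana2022} show that a pole of order $n$ is enough. Bounded gains have been obtained outside this class, using correction terms with no linear growth bound~\cite{Aldana2020,Aldana2022} or delays~\cite{Engel2002}. Second, for asymptotic high-gain observers, Astolfi and Marconi~\cite{Astolfi2015} lowered the power of the gain from $n$ to $2$ by using $2n-2$ states. Finally, there are converse results. Shakouri~\cite{Shakouri2022} showed that the coefficients of a linear prescribed-time system must be unbounded. Abdel Aal et al.~\cite{AbdelAal2026} proved that, if the closed-loop vector field can be chosen freely, a gain bound allows convergence at $T_c$ exactly when it is not integrable. They left open what can be attained when the structure of a chain of integrators is imposed.

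In this Note, we characterize the gain bounds under which output injection can make a chain of integrators converge at $T_c$. Non-integrability is not enough, and the pole of order $n$ is not needed. All $n$ gains can be kept below $(n-1)/(T_c-t)$, with no additional states and under bounded disturbances of unknown size. The constant $n-1$ cannot be lowered, not even for the first gain of a linear design whose other gains are arbitrary. Both facts are cases of one integral test, which applies to every positive continuous bound and extends to linear unknown input observers with several outputs. These statements are not duals of statements on state feedback, because duality reverses time and moves the singularity to the initial instant.

The lower bound for linear designs uses exterior products of rows of the transition matrix, a classical tool~\cite{Muldowney1990}. The construction resembles a deadbeat observer carried out by Gaussian elimination. It alternates phases that move subspaces with phases that contract them, an idea familiar from work on Brockett's stabilization problem~\cite{Leonov2001}.

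Section~\ref{Sec:Main} states the problem and the main results. Section~\ref{Sec:Appl} applies them to differentiators and unknown input observers, and Section~\ref{Sec:Concl} discusses their limitations. The proofs are in the appendix.

\vspace{0.3cm}
\noindent\textbf{Notation:}
$\|\cdot\|$ is the maximum norm or the matrix norm it induces, and $\be_1,\dots,\be_n$ is the standard basis of $\R^n$. The initial time is $0$. We write $s=T_c-t$ for the remaining time and $s_a=T_c-a$ for its value at $t=a$. The letter $B$ denotes positive constants that may change from one statement to another.

\section{Problem statement and main results}\label{Sec:Main}

We first fix the notion of convergence and the constraint on the gains. We then state the criterion and work out some examples.

\subsection{Convergence at a predefined time}

Consider the error system of~\cite{Aldana2020},
\begin{equation}\label{Eq:Sys}
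\dot y=H(y_1,t)+A_0y+D\delta(t),\qquad t\in[0,T_c),
\end{equation}
where $y\in\R^n$, $A_0$ has ones on the superdiagonal and zeros elsewhere, and $D=\be_n$. The disturbance is measurable and satisfies $|\delta(t)|\leq L$. The injection $H$ is measurable in $t$ and continuous in $y_1$, and solutions are understood in the sense of Carath\'eodory. A \emph{linear design} is an injection
\begin{equation}\label{Eq:Lin}
H(y_1,t)=-K(t)y_1,
\end{equation}
with $K=[K_1,\dots,K_n]^T$ locally integrable on $[0,T_c)$.

\begin{definition}\label{Def:Conv}
A system \emph{converges at $T_c$} if, for $\delta\equiv0$, every solution tends to zero as $t\to T_c$. It \emph{converges robustly at $T_c$} if this holds for every bounded measurable $\delta$.
\end{definition}

As in~\cite{Aldana2020}, one switches at $T_c$ to an autonomous injection $G(y_1)$ that keeps the state at the origin, such as the one in~\cite{Levant2003}. Robust convergence then makes $T_c$ an \textit{UBST}. If $L>0$, the origin is not an equilibrium of a linear design before $T_c$, so we speak of convergence rather than stability.

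\subsection{Problem statement}

The methodology of~\cite{Aldana2020} takes $H=\Lambda(r\kappa(t))F(y_1)$, where $\Lambda(k)=\diag(k,k^2,\dots,k^n)$ and $r>0$. We ask when the first power of a gain $\kappa$ is enough for all $n$ components.

\begin{assumption}\label{As:Kappa}
The function $\kappa:[0,T_c)\to(0,\infty)$ is continuous.
\end{assumption}

We call $\kappa$ \emph{feasible} if~\eqref{Eq:Sys} converges at $T_c$ for some injection satisfying
\begin{equation*}
\|H(y_1,t)\|\leq\kappa(t)|y_1|\quad\text{for all } y_1\in\R,\ t\in[0,T_c).
\end{equation*}
Our objective is to find all feasible $\kappa$. Let $\tau(t)=\int_0^t\kappa$ be the time scale generated by $\kappa$, and define
\begin{equation*}
\J_n(\kappa)=\int_0^{T_c}s^{n-1}\kappa(t)e^{\tau(t)}\,dt .
\end{equation*}
For $n=1$, the condition $\J_n(\kappa)=\infty$ says that $\kappa$ is not integrable. For $n\geq2$, Tonelli's theorem gives $\J_n(\kappa)=(n-1)\int_0^{T_c}s^{n-2}(e^{\tau}-1)\,dt$, so the condition is equivalent to
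\begin{equation}\label{Eq:Crit}
\int_0^{T_c}(T_c-t)^{n-2}\exp\Big(\int_0^t\kappa(\sigma)\,d\sigma\Big)dt=\infty .
\end{equation}
Note that $\J_n(\kappa)=\infty$ implies $\J_m(\kappa)=\infty$ for $1\leq m\leq n$.

\subsection{Main results}

\begin{theorem}\label{Th:Main}
Let $n\geq2$ and let $\kappa$ satisfy Assumption~\ref{As:Kappa}. Then $\kappa$ is feasible if and only if~\eqref{Eq:Crit} holds. More precisely:
\begin{itemize}
\item[(i)] If a linear design converges at $T_c$, then~\eqref{Eq:Crit} holds with $K_1$ in place of $\kappa$. No condition on $K_2,\dots,K_n$ is needed.
\item[(ii)] Suppose that $|H_1|\leq\kappa(t)|y_1|$ and $\|H\|\leq M\kappa(t)|y_1|$ for some constant $M$. If~\eqref{Eq:Crit} fails, then~\eqref{Eq:Sys} with $\delta\equiv0$ has a solution with $y_n(t)\to1$ as $t\to T_c$.
\item[(iii)] Suppose that~\eqref{Eq:Crit} holds. Let $\mu$ be continuous, with $0<\mu\leq\kappa$ and $\int_0^{T_c}\mu=\infty$ (for instance, $\mu=\kappa$). Then there is a linear design with continuous gains
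\begin{equation}\label{Eq:Adm}
0\leq K_1\leq\kappa,\qquad |K_i|\leq\mu,\quad i=2,\dots,n,
\end{equation}
and a bounded function $\beta$, with $\beta(t)\to0$ as $t\to T_c$, such that every solution satisfies
\begin{equation*}
\|y(t)\|\leq\beta(t)\,(\|y(0)\|+L).
\end{equation*}
Neither $K$ nor $\beta$ depends on $L$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{App:Main}.\end{proof}

The case $n=2$, $\delta\equiv0$ shows where~\eqref{Eq:Crit} comes from. If only the first gain acts and $K_1=\kappa$, then $y_2$ is constant and
\begin{equation*}
e^{\tau(t)}y_1(t)=y_1(0)+y_2\int_0^te^{\tau(\sigma)}d\sigma .
\end{equation*}
A known multiple of $y_1(t)$ tends to $y_2$, whatever $y_1(0)$ is, exactly when the integral diverges. In that case $y_1$ becomes a tiny but accurate copy of $y_2$. The design then lowers the first gain to preserve this copy, and uses it to correct $y_2$. A large second gain is not needed for the correction, since the remaining integral of $\mu$ is always infinite.

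For a simple pole we have $e^{\tau}=(T_c/s)^c$, which gives the following threshold.

\begin{corollary}\label{Cor:Pole}
Let $n\geq2$. The bound $\kappa(t)=c/(T_c-t)$ is feasible if and only if $c\geq n-1$, and in that case some linear design obeying it converges robustly. Every linear design that converges at $T_c$ satisfies $\limsup_{t\to T_c}(T_c-t)K_1(t)\geq n-1$.
\end{corollary}

At the threshold, convergence is necessarily slow. A linear design with gains bounded by $c/(T_c-t)$ can converge at an algebraic rate if and only if $c>n-1$.

\begin{proposition}\label{Prop:Rate}
Let $n\geq2$ and $c>0$.
\begin{enumerate}
\item Suppose that a linear design has $K_1\leq c/s$ and that, for $\delta\equiv0$, its solutions satisfy $\|y(t)\|\leq Bs^{\gamma}\|y(0)\|$ with $\gamma>0$. Then $c\geq n-1+n\gamma$.
\item If $c>n-1$, there are $B,\gamma>0$ and a linear design with continuous gains and $\|K(t)\|\leq c/s$ such that $\|y(t)\|\leq Bs^{\gamma}(\|y(0)\|+L)$ for every $L$ and every solution.
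\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{App:Props}.\end{proof}

\subsection{Examples: feasible and infeasible gains}

We first check that no tuning of the linear designs of~\cite[Proposition~2]{Aldana2020} reaches these bounds. They have the form $K_i=k_i\kappa^i$, with constants $k_i$ that absorb the parameter $r$.

\begin{proposition}\label{Prop:Scaled}
Let $n\geq2$, let $\kappa$ satisfy Assumption~\ref{As:Kappa}, and suppose that the linear design $K_i=k_i\kappa^i$ converges at $T_c$. Then $\limsup_{t\to T_c}s^n|K_n(t)|>0$. If $\kappa=1/s$, then also $k_1>n(n-1)/2$.
\end{proposition}
\begin{proof}See Appendix~\ref{App:Props}.\end{proof}

Thus, compared with the gains $k_i/s^i$, Corollary~\ref{Cor:Pole} lowers the order of the pole from $n$ to $1$. It also lowers the coefficient of the first gain from more than $n(n-1)/2$ to $n-1$.

\begin{example}
In~\cite{Aldana2020}, gains are generated from a probability density $\Phi$ on $[0,\infty)$, which we take positive and continuous. With $\psi(z)=T_c\int_0^z\Phi$, the gain is $\kappa_\Phi(t)=1/(T_c\Phi(\psi^{-1}(t)))$. The substitution $t=\psi(z)$ in $\J_n$ shows that $r\kappa_\Phi$ is feasible if and only if
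\begin{equation*}
\int_0^\infty e^{rz}\Big(\int_z^\infty\Phi\Big)^{n-1}dz=\infty .
\end{equation*}
For the two densities used there, $e^{-z}$ and $2/(\pi(1+z^2))$, this means $r\geq n-1$ and $r>0$, respectively.
\end{example}

\begin{example}
Let $n\geq2$ and suppose that, near $T_c$,
\begin{equation*}
\kappa(t)=\frac{n-1}{s}-\frac{\alpha}{s\log(1/s)} .
\end{equation*}
Then $\kappa$ is feasible if and only if $\alpha\leq1$. A bound equal to $1/(s\log(1/s))$ near $T_c$ suffices in the unstructured setting of~\cite{AbdelAal2026}, but it is not feasible for any $n\geq2$. It can, however, serve as the bound $\mu$ on all the gains other than the first.
\end{example}

\section{Application to differentiators and unknown input observers}\label{Sec:Appl}

To estimate $n_d\geq1$ derivatives of a signal $f$, consider
\begin{equation}\label{Eq:Diff}
\dot z_i=z_{i+1}-K_{i+1}(t)(z_0-f(t)),\quad i=0,\dots,n_d,
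\end{equation}
where $z_{n_d+1}=0$. The errors $y_{i+1}=z_i-f^{(i)}$ satisfy~\eqref{Eq:Sys}--\eqref{Eq:Lin} with $n=n_d+1$ and $\delta=-f^{(n_d+1)}$. Polynomials of degree at most $n_d$ produce every initial error, with $\delta\equiv0$. Corollary~\ref{Cor:Pole} therefore gives the following.

\begin{corollary}
There are continuous gains with $\|K(t)\|\leq n_d/(T_c-t)$ such that the solutions of~\eqref{Eq:Diff} satisfy $z_i(t)\to f^{(i)}(T_c)$ as $t\to T_c$, for $i=0,\dots,n_d$, every initial state, and every $f$ whose $n_d$-th derivative is Lipschitz on $[0,T_c]$. If instead $K_1\leq c/(T_c-t)$ with $c<n_d$, then for each initial state this fails for some polynomial of degree at most $n_d$.
\end{corollary}

A filtering differentiator with filter order $n_f$, as considered in~\cite{Aldana2020,Aldana2022}, has the same error system with $n=n_d+n_f+1$. Its threshold is thus $n_d+n_f$.

Next, consider an arbitrary plant $\dot x=Ax+D\delta$ with output $Cx$, where $C\in\R^{p\times n}$ has rank $p$, $D$ is any matrix (possibly zero), and $\delta$ is an unknown vector input. The error of a full-order observer with gain $K(t)\in\R^{n\times p}$ obeys
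\begin{equation}\label{Eq:UIO}
\dot y=(A-K(t)C)y+D\delta(t).
\end{equation}
Following Molinari~\cite{Molinari1976}, let $V_0=\R^n$ and
\begin{equation*}
V_{j+1}=\{x\in\ker C:\ Ax\in V_j+\operatorname{im}D\}.
\end{equation*}
The plant is \emph{strongly observable} if $V_j=\{0\}$ for some $j$, and the least such $j$ is its \emph{strong observability index} $\nu$. For $D=0$ this is the observability index, and for the chain~\eqref{Eq:Sys} it equals $n$.

\begin{theorem}\label{Th:UIO}
Let $\kappa$ satisfy Assumption~\ref{As:Kappa}, with $\kappa(t)\to\infty$ as $t\to T_c$. The following are equivalent:
\begin{itemize}
\item[(i)] System~\eqref{Eq:UIO} converges robustly at $T_c$ for some locally integrable $K$ with $\tr(CK(t))\leq\kappa(t)$.
\item[(ii)] The plant is strongly observable and $\J_\nu(\kappa)=\infty$.
\end{itemize}
In that case the gain in (i) can be chosen with $\|K(t)\|\leq M\kappa(t)$, where $M$ depends only on $(A,C,D)$.
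\end{theorem}
\begin{proof}See Appendix~\ref{App:UIO}.\end{proof}

The trace of $CK$ does not depend on the coordinates of the state or the output. Every strongly observable plant thus has a robustly convergent observer with gain $O(1/s)$. If $\nu\geq2$, the least attainable constant in $\tr(CK)\leq c/s$ is $\nu-1$.

\begin{example}
Let $\dot x_1=x_2$, $\dot x_2=x_3$, $\dot x_3=0$ and $\dot x_4=x_3+\delta$, with outputs $x_1$ and $x_4$. Without the unknown input, $\nu=2$ and the least constant is $1$. With it, $V_2$ is spanned by $\be_3$, so $\nu=3$ and the least constant is $2$.
\end{example}

\section{Conclusion}\label{Sec:Concl}

We have found the exact growth that output injection with a linear bound needs in order to make a chain of integrators converge at a predefined time. For linear correction terms, the powers of the gain used in~\cite{Aldana2020} can be replaced by a single bound $(n-1)/(T_c-t)$, and the constant is optimal. Bounded disturbances do not raise this threshold. Nonlinear injections under the same bound do not lower it, and neither do linear designs with arbitrarily large gains $K_2,\dots,K_n$.

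These results have several limitations. The construction is meant to establish the threshold, and we do not propose it as a tuning rule. Its gains are not monotone, and their phases accumulate very quickly at $T_c$. It offers no remedy for the sensitivity of prescribed-time algorithms to measurement noise~\cite{Aldana2023}. We have not determined the best exponent $\gamma$ in Proposition~\ref{Prop:Rate}. Finally, the lower bounds do not cover correction terms without a linear growth bound, such as those in the bounded-gain designs of~\cite{Aldana2020,Aldana2022}.

\appendix

\subsection{Preliminaries on canonical forms and exterior products}

We say that $(\bar A,\bar C)$ is in \emph{chain form} if $\bar A$ is block diagonal with $p$ blocks of the form $A_0$, of sizes $n_1,\dots,n_p$, and the $l$-th row of $\bar C$ reads the first state of the $l$-th block. We use the strongly observable case of Morse's canonical form.

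\begin{theorem}[\cite{Morse1973}]\label{Th:Morse}
If $(A,C,D)$ is strongly observable and $C$ has full row rank, there are matrices $F_0,K_0$ and invertible matrices $S,Q$ such that
\begin{equation*}
\bar A=S(A+DF_0-K_0C)S^{-1},\qquad \bar C=QCS^{-1}
\end{equation*}
is in chain form, and $SD$ vanishes outside the last row of each block.
\end{theorem}

The subspaces $V_j$ are unaffected by $F_0$, $K_0$ and $Q$. In the new coordinates, by induction, $V_j$ consists of the states whose first $\min\{j,n_l\}$ entries in the $l$-th block vanish for every $l$. Hence $\nu=\max_ln_l$.

\begin{lemma}\label{Lem:Wedge}
Let $(\bar A,\bar C)$ be in chain form with $\nu=\max_ln_l$, and let $\bar K$ be locally integrable on $[0,T_c)$. Suppose that the solution of $\dot X=(\bar A-\bar K\bar C)X$, $X(0)=I$, tends to zero as $t\to T_c$. Put $u_0(t)=\exp\int_0^t\tr(\bar C\bar K)$. Then there are a constant $B$ and continuous functions $u_1,\dots,u_{\nu-1}\geq0$ such that
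\begin{align}
u_j(t)&\leq1+B\int_0^t\|X(\sigma)\|\,u_{j-1}(\sigma)\,d\sigma,\quad 1\leq j<\nu,\label{Eq:W1}\\
1&\leq B\|X(t)\|\,u_{\nu-1}(t).\label{Eq:W2}
\end{align}
Consequently, $u_0(t)\to\infty$ if $\nu=1$, and $\int_0^{T_c}s^{\nu-2}u_0\,dt=\infty$ if $\nu\geq2$.
\end{lemma}
\begin{proof}
Let $r_{l,i}$ be the row of $X$ belonging to the $i$-th state of the $l$-th block, and call $i$ its level. With $r_{l,n_l+1}=0$,
\begin{equation*}
\dot r_{l,i}=r_{l,i+1}-\sum_{m=1}^p\bar K_{(l,i),m}\,r_{m,1}.
\end{equation*}
Let $\Omega_0=1$. For $1\leq j\leq\nu$, let $\Omega_j$ be the exterior product of all rows of level at most $j$, ordered by level, and differentiate it factor by factor. Replacing $r_{l,i}$ by $r_{m,1}$ gives zero unless $(l,i)=(m,1)$. Hence the terms containing $\bar K$ add up to $-\tr(\bar C\bar K)\Omega_j$. Replacing $r_{l,i}$ by $r_{l,i+1}$ gives zero if $i<j$. Therefore
\begin{equation*}
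\frac{d}{dt}(u_0\Omega_j)=u_0\Omega_{j-1}\wedge\Xi_j ,
\end{equation*}
where $\Xi_j$ is a sum of at most $p$ products, each of between $1$ and $p$ rows of $X$.

Let $|\cdot|$ be the Euclidean norm on the exterior algebra, which satisfies $|\Omega\wedge r|\leq|\Omega||r|$ for every vector $r$. Put $u_j=u_0|\Omega_j|$. Since $u_j(0)=1$ and $X$ is bounded, \eqref{Eq:W1} follows. Liouville's formula gives $u_\nu=u_0|\det X|=1$. As $\Omega_\nu$ is the product of $\Omega_{\nu-1}$ with at least one more row, \eqref{Eq:W2} follows.

By~\eqref{Eq:W2}, $u_{\nu-1}(t)\to\infty$. For $\nu\geq2$, iterating~\eqref{Eq:W1} bounds $u_{\nu-1}(t)$ by a constant times $1+\int_0^t(t-\sigma)^{\nu-2}u_0(\sigma)\,d\sigma$. This proves the last claim.
\end{proof}

\subsection{Proof of the main theorem}\label{App:Main}

The equivalence follows from items (ii) and (iii). Item (i) is Lemma~\ref{Lem:Wedge} with $p=1$, since then $\tr(\bar C\bar K)=K_1$.

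\begin{proof}[Proof of Theorem~\ref{Th:Main}, item (ii)]
If~\eqref{Eq:Crit} fails, then $J(t)=\int_t^{T_c}(T_c-\sigma)^{n-2}e^{\tau(\sigma)}d\sigma$ is finite and decreases to zero. Let $\delta\equiv0$. For $b<T_c$, take a solution on $[0,b]$ with $y(b)=\be_n$, which exists by the linear growth bound. Put $w(t)=\int_t^b\kappa|y_1|$. Since $y_1(b)=0$ and $|\dot y_1|\leq\kappa|y_1|+|y_2|$,
\begin{equation*}
|y_1(t)|\leq\int_t^be^{\tau(\sigma)-\tau(t)}|y_2(\sigma)|\,d\sigma .
\end{equation*}
Multiplying by $\kappa$, integrating, and exchanging the integrals gives
\begin{equation*}
e^{\tau(t)}w(t)\leq\int_t^be^{\tau(\sigma)}|y_2(\sigma)|\,d\sigma .
\end{equation*}
Moreover, $|y_n(t)-1|\leq Mw(t)$, and $|y_i(t)|\leq Mw(t)+\int_t^b|y_{i+1}|$ for $i<n$. As $w$ is nonincreasing, these inequalities yield $|y_2(t)|\leq s^{n-2}+Me^{T_c}w(t)$. Hence
\begin{equation*}
e^{\tau(t)}w(t)\leq J(t)+Me^{T_c}\int_t^be^{\tau(\sigma)}w(\sigma)\,d\sigma .
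\end{equation*}
Gronwall's inequality gives $w(t)\leq BJ(t)$ with $B=\exp(MT_ce^{T_c})$, independently of $b$.

These solutions are therefore uniformly bounded, and equicontinuous on compact subintervals of $[0,T_c)$. Along some sequence $b\to T_c$ they converge locally uniformly. By dominated convergence the limit is a solution on $[0,T_c)$, and it satisfies $|y_n(t)-1|\leq MBJ(t)\to0$.
\end{proof}

The rest of this subsection proves item (iii). For later use we allow $n\geq1$ and assume $\J_n(\kappa)=\infty$. A gain is \emph{admissible} if it is piecewise continuous and satisfies~\eqref{Eq:Adm}. All gains and switching times below are independent of the state and the disturbance.

\subsubsection{Terminal coordinates}
Let $|\delta|\leq\Delta$ on $[a,T_c)$. With $\Sigma=\diag\big((-1)^{i-1}/(i-1)!\big)_{i=1}^n$, define
\begin{equation}\label{Eq:Xi}
\xi(t)=\Sigma\Big(e^{A_0s}y(t)+\int_t^{T_c}e^{A_0(T_c-\sigma)}D\delta(\sigma)\,d\sigma\Big).
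\end{equation}
Then~\eqref{Eq:Sys}--\eqref{Eq:Lin} becomes
\begin{equation}\label{Eq:XiDyn}
\dot\xi=-\Sigma e^{A_0s}K\,y_1,\qquad y_1=\phi\,\xi+d,
\end{equation}
where $\phi=[1,s,\dots,s^{n-1}]$ and $|d(t)|\leq\Delta s^n$. In particular, $\xi$ is constant while $K=0$, and
\begin{equation}\label{Eq:Out}
|y_1-\xi_1|\leq2s\big(\|\xi-\xi_1\be_1\|+\Delta\big)\quad\text{for }s\leq\tfrac12 .
\end{equation}
Note also that $\Sigma e^{A_0s}\be_1=\be_1$.

For the chain, $V_i=\{x:x_1=\dots=x_i=0\}$. A \emph{flag of length $j\leq n$} is a sequence of subspaces $W_1\subset\dots\subset W_j$ with $W_i\oplus V_i=\R^n$. Let $P_i$ be the projection onto $V_i$ along $W_i$, let $P_0=I$, and let $N=\max_{0\leq i\leq j}\|P_i\|\geq1$. Fix the constants $\Theta=4(n-1)!$ and $\Gamma=1+2\Theta$.

\begin{definition}\label{Def:Real}
A gain on $[a,b]$, $b<T_c$, \emph{realizes} a flag of length $j$ with accuracy $\varepsilon\in(0,1]$ if $s_b\leq\varepsilon/16$ and, for every $\Delta\geq0$, every measurable $d$ with $|d|\leq\Delta s^n$, and every solution of~\eqref{Eq:XiDyn},
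\begin{align}
\max_{t\in[a,b]}\|\xi(t)\|&\leq\Gamma\max_{0\leq i\leq j}\|P_i\xi(a)\|+\varepsilon R,\label{Eq:R1}\\
\|\xi(b)-P_j\xi(a)\|&\leq\varepsilon R,\label{Eq:R2}
\end{align}
where $R=\|\xi(a)\|+\Delta$.
\end{definition}

A flag of length $n$ has $P_n=0$, so realizing it nearly annihilates the state. We reach this case by induction on the length, using two kinds of phases.

\subsubsection{Elimination phase}

\begin{lemma}\label{Lem:Elim}
Let $W_1$ be spanned by $v$, with $v_1=1$. Let $g>0$ be continuous and not integrable on $[a,T_c)$. For every $\varepsilon\in(0,1]$, this flag is realized with accuracy $\varepsilon$ on some $[a,b]$ by a piecewise continuous gain with
\begin{equation*}
0\leq K_1\leq g,\qquad|K_i|\leq\Theta\|v-\be_1\|\,g,\quad i\geq2 .
\end{equation*}
Moreover, \eqref{Eq:R1} holds with $1$ in place of $\Gamma$.
\end{lemma}
\begin{proof}
Keep $K=0$ until the first time $a'\geq a$ at which $s\leq\varepsilon/(16\|v\|^2)$. From then on $|\phi v-1|\leq2s\|v\|\leq1/2$, and we use
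\begin{equation*}
K=\frac{g}{\phi v}\,e^{-A_0s}\Sigma^{-1}v .
\end{equation*}
The first row of $e^{-A_0s}\Sigma^{-1}$ is $\phi$, its first column is $\be_1$, and its norm is at most $2(n-1)!$. This gives $K_1=g$ and the bound on $K_i$.

By~\eqref{Eq:XiDyn}, $\xi(t)=\xi(a)-\lambda(t)v$, where $\lambda(a')=0$ and
\begin{equation*}
\dot\lambda=g\,(h-\lambda),\qquad h=\frac{\phi\,\xi(a)+d}{\phi v}.
\end{equation*}
Here $|h-\xi_1(a)|\leq2(2sR+2s\|v\|R)\leq\varepsilon R/(2\|v\|)$. Let $q(t)=\exp(-\int_{a'}^tg)$. Since $P_1x=x-x_1v$, solving for $\lambda$ gives
\begin{equation*}
\|\xi(t)-q(t)\xi(a)-(1-q(t))P_1\xi(a)\|\leq\varepsilon R/2 .
\end{equation*}
This proves~\eqref{Eq:R1}. Stopping when $q(b)=\varepsilon/(2\|v\|)$ gives~\eqref{Eq:R2}.
\end{proof}

\subsubsection{Damping phase}
Let $n\geq2$, and apply $K=\kappa\be_1$ on $[a,b]$, where $s_a\leq1/2$. Define
\begin{gather*}
\theta=e^{\tau(a)-\tau(b)},\qquad m_k=\int_a^bs^k\kappa(t)e^{\tau(t)-\tau(b)}dt,\\
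\omega=\max_{1\leq i\leq n-1}\frac{\theta+m_{i+1}+\dots+m_n}{m_i}.
\end{gather*}
The next lemma is where the criterion is used.

\begin{lemma}\label{Lem:Damp}
For fixed $a$, $\omega\to0$ as $b\to T_c$. Given a flag of length $j\geq2$ with $N\omega\leq1/2$, there is a flag of length $j-1$ whose projections $P_i'$, $1\leq i\leq j-1$, satisfy $\|P'_i\|\leq6N/m_i$ and
\begin{equation}\label{Eq:Shift}
\|P_i'\xi(b)-P_{i+1}x\|\leq4N^2\omega\,(\|\xi(a)\|+\Delta)
\end{equation}
for every solution of~\eqref{Eq:XiDyn}, where $x=\xi(a)-\xi_1(a)\be_1$.
\end{lemma}
\begin{proof}
We have $m_i/\theta=e^{-\tau(a)}\int_a^bs^i\kappa e^{\tau}dt$. For $i\leq n-1$ this tends to infinity, because $\J_{i+1}(\kappa)=\infty$. For $k>i$ and any $r\in(0,1)$, splitting the integral at $s=r$ gives $m_k\leq B_r\theta+rm_i$, with $B_r$ independent of $b$. Hence $m_k/m_i\to0$, and so $\omega\to0$.

Write $m(x)=\sum_{k=1}^{n-1}m_kx_{k+1}$, and let $Ex=x-m(x)\be_1$ for $x\in V_1$. Every $\zeta\in\R^n$ has a unique representation $\zeta=Ex+\chi\be_1$ with $x\in V_1$ and $\chi\in\R$. Define the nested subspaces
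\begin{equation*}
W_i'=E(W_{i+1}\cap V_1),\qquad i=1,\dots,j-1 .
\end{equation*}
For $z\in V_i$ we have $\zeta-z=E(x-z)+(\chi-m(z))\be_1$. Thus $\zeta-z\in W_i'$ if and only if
\begin{equation*}
x-z\in W_{i+1}\quad\text{and}\quad m(z)=\chi .
\end{equation*}
The line $W_{i+1}\cap V_i$ is spanned by $w=\be_{i+1}-P_{i+1}\be_{i+1}$, which has $w_{i+1}=1$ and $\|w\|\leq N$. The first condition therefore says that $z=P_{i+1}x+\alpha w$ for some $\alpha\in\R$. The second then reads
\begin{equation*}
\alpha\,m(w)=\chi-m(P_{i+1}x).
\end{equation*}
Here $m(w)\geq m_i(1-N\omega)\geq m_i/2$. Also $|m(P_{i+1}x)|\leq m_i\omega N\|x\|$, since $P_{i+1}x\in V_{i+1}$. So there is exactly one such $z$ for each $\zeta$. This shows that $W_i'\oplus V_i=\R^n$, and that
\begin{equation}\label{Eq:Proj}
\|P_i'\zeta-P_{i+1}x\|\leq2N\big(|\chi|/m_i+N\omega\|x\|\big).
\end{equation}
Since $m_k\leq2^{-k}$, we have $\|x\|\leq\|\zeta\|$ and $|\chi|\leq2\|\zeta\|$. Hence $\|P_i'\|\leq2N+4N/m_i\leq6N/m_i$.

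During the phase, $\xi_2,\dots,\xi_n$ are constant and $\dot\xi_1=-\kappa(\phi\xi+d)$. Integration gives $\xi(b)=Ex+\chi\be_1$, with $x$ as in the statement and
\begin{equation*}
|\chi|\leq\theta|\xi_1(a)|+m_n\Delta\leq m_i\omega\,(\|\xi(a)\|+\Delta).
\end{equation*}
Now~\eqref{Eq:Shift} follows from~\eqref{Eq:Proj}.
\end{proof}

\subsubsection{Concatenation of the phases}

\begin{lemma}\label{Lem:Flag}
For every $a\in[0,T_c)$ and $\varepsilon\in(0,1]$, every flag is realized with accuracy $\varepsilon$ by an admissible gain on some $[a,b]$.
\end{lemma}
\begin{proof}
For length one, use Lemma~\ref{Lem:Elim} with $g=\mu/(1+\Theta\|v-\be_1\|)$. For length $j\geq2$ we argue by induction. Put $\varepsilon'=\varepsilon/(11\Gamma N)$, $\xi^0=\xi(a)$ and $R=\|\xi^0\|+\Delta$.

First, realize the flag $W_1$ with accuracy $\varepsilon'$ on $[a,a_1]$. Then~\eqref{Eq:R1} holds on this interval, $\|\xi(a_1)-P_1\xi^0\|\leq\varepsilon'R$, and $\|\xi(a_1)\|+\Delta\leq2NR$.

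Second, apply a damping phase on $[a_1,a_2]$, with $a_2$ such that $\omega\leq\varepsilon'/N^2$. Only $\xi_1$ changes, and by~\eqref{Eq:Out}, $|\xi_1(t)|\leq|\xi_1(a_1)|+4Ns_{a_1}R$. Since $P_1\xi^0\in V_1$ and $s_{a_1}\leq\varepsilon'/16$,
\begin{equation}\label{Eq:Stay}
\|\xi(t)-P_1\xi^0\|\leq2N\varepsilon'R,\qquad t\in[a_1,a_2].
\end{equation}
So~\eqref{Eq:R1} holds here too, and $\|\xi(a_2)\|+\Delta\leq2NR$. The vector $x=\xi(a_1)-\xi_1(a_1)\be_1$ satisfies $\|x-P_1\xi^0\|\leq\varepsilon'R$, and $P_{i+1}P_1=P_{i+1}$. Hence the flag given by Lemma~\ref{Lem:Damp} satisfies
\begin{equation}\label{Eq:Match}
\|P_i'\xi(a_2)-P_{i+1}\xi^0\|\leq9N\varepsilon'R,\quad0\leq i\leq j-1,
\end{equation}
by~\eqref{Eq:Shift} for $i\geq1$ and by~\eqref{Eq:Stay} for $i=0$.

Third, realize this flag of length $j-1$ with accuracy $\varepsilon'$ on $[a_2,b]$. By~\eqref{Eq:Match}, inequalities~\eqref{Eq:R1} and~\eqref{Eq:R2} hold for the original flag with an error term of at most $(9\Gamma+2)N\varepsilon'R\leq\varepsilon R$.
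\end{proof}

\begin{lemma}\label{Lem:Cycle}
There is a constant $B_n$, depending only on $n$, with the following property. For every $a\in[0,T_c)$ with $s_a\leq1$, there are $b<T_c$ with $s_b\leq s_a/2$ and a continuous admissible gain on $[a,b]$, vanishing at both ends, such that
\begin{equation}\label{Eq:Cycle}
\begin{aligned}
\max_{t\in[a,b]}\|y(t)\|&\leq B_n(\|y(a)\|+s_a\Delta),\\
\|y(b)\|&\leq B_ns_a(\|y(a)\|+\Delta),
\end{aligned}
\end{equation}
whenever $|\delta|\leq\Delta$ on $[a,b]$. We call this gain a \emph{cycle}.
\end{lemma}
\begin{proof}
Realize the flag $W_i=\operatorname{span}\{\be_1,\dots,\be_i\}$, $i\leq n$, with accuracy $\varepsilon=s_a$. It has $N=1$ and $P_n=0$. By causality we may set $\delta=0$ after $b$. From~\eqref{Eq:Xi},
\begin{equation*}
\|\xi\|\leq e(\|y\|+s\Delta),\qquad\|y\|\leq e\big((n-1)!\,\|\xi\|+s\Delta\big),
\end{equation*}
so~\eqref{Eq:R1} and~\eqref{Eq:R2} give~\eqref{Eq:Cycle}.

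To make the gain continuous, multiply it by a continuous function with values in $[0,1]$ that vanishes at $a$, at $b$ and at the finitely many switching times. The change can be made arbitrarily small in $L^1([a,b])$. The transition matrix then changes arbitrarily little, uniformly on $[a,b]^2$, and~\eqref{Eq:Cycle} persists with $B_n$ increased by one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th:Main}, item (iii)]
Choose $a_0$ with $s_{a_0}\leq\min\{1/2,1/(2B_n)\}$. Set $K=0$ on $[0,a_0]$, and apply consecutive cycles on $[a_k,a_{k+1}]$, $k\geq0$. Then $a_k\to T_c$. Let $Y=\max\{\|y(a_0)\|,L\}$. The second inequality in~\eqref{Eq:Cycle} gives $\|y(a_k)\|\leq Y$ by induction, and then $\|y(a_{k+1})\|\leq2B_ns_{a_k}Y$. By the first inequality,
\begin{equation}\label{Eq:Final}
\|y(t)\|\leq B_n(2B_n+1)\,s_{a_k}Y,\quad t\in[a_{k+1},a_{k+2}].
\end{equation}
Both $Y$ and $\max_{[0,a_1]}\|y\|$ are at most a constant times $\|y(0)\|+L$, which completes the proof.
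\end{proof}

\subsection{Proof of the Propositions}\label{App:Props}

\begin{proof}[Proof of Proposition~\ref{Prop:Rate}, item 1)]
Suppose that $c<n-1+n\gamma$. By increasing $c$, we may also assume $c>(n-1)(1+\gamma)$. In Lemma~\ref{Lem:Wedge} we have $u_0=O(s^{-c})$ and $\|X\|=O(s^\gamma)$. By~\eqref{Eq:W1} and induction, $u_j=O(s^{j(1+\gamma)-c})$ for $j\leq n-1$, since all these exponents are negative. The right-hand side of~\eqref{Eq:W2} is then $O(s^{n-1+n\gamma-c})$ and tends to zero, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Rate}, item 2)]
We may assume $n-1<c<n$. Let $\kappa=c/s$, and now call a piecewise continuous gain admissible if $\|K\|\leq\kappa$. We claim that Lemma~\ref{Lem:Flag} holds with the additional bound
\begin{equation}\label{Eq:Poly}
1/s_b\leq Z^{q_j},\qquad Z=\max\{2,N,1/\varepsilon,1/s_a\},
\end{equation}
where $q_j$ depends only on $n$, $c$ and the length $j$.

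For $j=1$, we shorten the elimination by amplifying $\xi_1$ first. Let
\begin{gather*}
\ell=1+\Theta\|v-\be_1\|\leq1+\Theta N,\qquad\tilde v=\be_1+(v-\be_1)/\ell,\\
\hat\xi=\xi(a)+(\ell-1)\xi_1(a)\be_1 .
\end{gather*}
The projection $\tilde P$ onto $V_1$ along $\tilde v$ satisfies $\|\tilde P\|\leq2$ and $\tilde P\hat\xi=P_1\xi(a)$. Also, $\|\hat\xi\|\leq\|\xi(a)\|+\Theta\|\xi(a)-P_1\xi(a)\|$, which is at most $\Gamma\max\{\|\xi(a)\|,\|P_1\xi(a)\|\}$.

Keep $K=0$ until the first time at which $s\leq\varepsilon/(8\ell)$. Then apply $K=-\kappa\be_1$ until $s$ has been multiplied by $\ell^{-1/c}$. By~\eqref{Eq:Out}, $\|\xi(t)\|\leq\|\hat\xi\|+\varepsilon R/4$ during this phase, and its final state $\xi'$ satisfies $\|\xi'-\hat\xi\|\leq\varepsilon R/4$. Hence $\|\xi'\|+\Delta\leq2\ell R$ and $\|\tilde P\xi'-P_1\xi(a)\|\leq\varepsilon R/2$.

Next apply Lemma~\ref{Lem:Elim} to $\tilde v$, with $g=\kappa$ and accuracy $\varepsilon/(4\ell)$. This gain is admissible because $\Theta\|\tilde v-\be_1\|\leq1$. It adds an error of at most $\varepsilon R/2$, so~\eqref{Eq:R1} and~\eqref{Eq:R2} hold. As $\|\tilde v\|=1$, this last step waits until $s\leq\varepsilon/(64\ell)$ and then multiplies $s$ by $(\varepsilon/(8\ell))^{1/c}$. Thus~\eqref{Eq:Poly} holds for $j=1$.

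For $j\geq2$, follow the three steps in the proof of Lemma~\ref{Lem:Flag}. After the first step, $1/\varepsilon'$ and $1/s_{a_1}$ are bounded by a fixed power of $Z$. For the damping phase, write $r=s_{a_2}$ and suppose $r\leq s_{a_1}/2$. Then $\theta=(r/s_{a_1})^c\leq1/2$ and $m_k=cr^c\int_r^{s_{a_1}}s^{k-c-1}ds$, so
\begin{equation*}
\frac{r^k}{2}\leq m_k\leq\frac{c\,r^k}{c-k}\quad(1\leq k\leq n-1),\qquad m_n\leq\frac{c\,r^c}{n-c}.
\end{equation*}
Hence $\omega\leq Bs_{a_1}^{-c}r^{c-n+1}$, with $B$ depending only on $n$ and $c$. Take the largest $r\leq s_{a_1}/2$ for which this bound is at most $\varepsilon'/N^2$. Then $1/r$ and $\|P_i'\|\leq12Nr^{1-n}$ are bounded by a fixed power of $Z$. The induction hypothesis, applied in the third step, gives~\eqref{Eq:Poly}.

The resulting cycles have $Z=1/s_{a_k}$, so $s_{a_{k+1}}\geq s_{a_k}^{q_n}$. For $t\in[a_{k+1},a_{k+2}]$ this gives $s_{a_k}\leq s^{\gamma}$ with $\gamma=q_n^{-2}$, and the result follows from~\eqref{Eq:Final}.
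\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Scaled}]
Let $\delta\equiv0$. We have $k_n\neq0$, since otherwise $y_n$ is constant. By Corollary~\ref{Cor:Pole}, $\limsup_{t\to T_c}s\kappa(t)>0$, and the first claim follows.

For $\kappa=1/s$, the variables $z_i=s^{i-n}y_i$ obey, in the time $-\log s$, the linear system with constant matrix
\begin{equation*}
\mathcal{A}=A_0-[k_1,\dots,k_n]^T\be_1^T+\diag(n-1,\dots,1,0).
\end{equation*}
Since $z_n=y_n\to0$, an eigenvector $z$ whose eigenvalue has nonnegative real part must have $z_n=0$. The last row of the eigenvalue equation then gives $z_1=0$, and the other rows give $z=0$. So $\mathcal{A}$ is Hurwitz, and its trace $n(n-1)/2-k_1$ is negative.
\end{proof}

\subsection{Proof of the theorem on unknown input observers}\label{App:UIO}

\begin{proof}[Proof of Theorem~\ref{Th:UIO}]
For a strongly observable plant, use Theorem~\ref{Th:Morse} and put $x=Sy$ and $K=K_0+S^{-1}\bar KQ$. Then~\eqref{Eq:UIO} becomes
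\begin{equation}\label{Eq:MorseSys}
\dot x=(\bar A-\bar K\bar C)x+SD(\delta-F_0y),
\end{equation}
and $\tr(CK)=k_0+\tr(\bar C\bar K)$, where $k_0=\tr(CK_0)$.

\emph{(i) implies (ii).} If the plant is not strongly observable, the $V_j$ decrease to a nonzero subspace $V\subset\ker C$ with $AV\subset V+\operatorname{im}D$. Choose $F_1$ with $(A+DF_1)V\subset V$. For $0\neq y(0)\in V$, the function $y(t)=e^{(A+DF_1)t}y(0)$ solves~\eqref{Eq:UIO} with the bounded input $\delta=F_1y$, and it does not tend to zero at $T_c$. So the plant is strongly observable.

Let $X(t,\sigma)$ be the transition matrix of $A-KC$, and let $t_k\to T_c$. Extend $\sigma\mapsto X(t_k,\sigma)D$ by zero for $\sigma>t_k$. By robust convergence, its entries tend to zero both pointwise and weakly in $L^1(0,T_c)$. A sequence in $L^1(0,T_c)$ that tends to zero weakly and almost everywhere tends to zero in norm~\cite[Sec.~IV.8]{Dunford1958}. Hence $\int_0^t\|X(t,\sigma)D\|\,d\sigma\to0$.

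It follows that, for $a$ close to $T_c$, every solution of $\dot y=(A+DF_0-KC)y$ satisfies
\begin{equation*}
\|y(t)\|\leq\|X(t,a)y(a)\|+\tfrac12\max_{[a,t]}\|y\|,\qquad t\geq a,
\end{equation*}
and is therefore bounded. It solves~\eqref{Eq:UIO} with the bounded input $\delta=F_0y$, so it tends to zero. By~\eqref{Eq:MorseSys}, Lemma~\ref{Lem:Wedge} applies, with $u_0\leq e^{|k_0|T_c}e^{\tau}$. This gives $\J_\nu(\kappa)=\infty$.

\emph{(ii) implies (i).} Near $T_c$ we have $\kappa\geq1+2|k_0|$. There, $\tilde\kappa=\kappa-|k_0|\geq\kappa/2$, so any positive continuous extension of $\tilde\kappa$ satisfies $\J_{n_l}(\tilde\kappa)=\infty$ for all $l$. A \emph{round} $[a,b]$ consists of $p$ consecutive cycles from Lemma~\ref{Lem:Cycle}, built with $\tilde\kappa$ in place of both $\kappa$ and $\mu$. In the $l$-th cycle, the $l$-th output is injected into the $l$-th block, and all other entries of $\bar K$ are zero. Then $\tr(CK)\leq\kappa$ and $\|K\|\leq(\|K_0\|+\|S^{-1}\|\|Q\|)\kappa$.

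Let $\|\delta\|\leq L$. During a round, each block of~\eqref{Eq:MorseSys} is a chain with a disturbance bounded by
\begin{equation*}
\Delta=B'\big(L+\max_{[a,b]}\|x\|\big),
\end{equation*}
where $B'$ depends only on the plant. While a block has zero gain, its norm is at most $e$ times the sum of its initial norm and $s_a\Delta$. Hence $x$ satisfies~\eqref{Eq:Cycle} over the whole round, with a constant $B$ depending only on the plant. If $BB's_a\leq1/2$, the first of these inequalities gives
\begin{equation*}
\max_{[a,b]}\|x\|\leq2B\|x(a)\|+2BB's_aL .
\end{equation*}
Substituting this into $\Delta$ shows that~\eqref{Eq:Cycle} holds with $L$ in place of $\Delta$ and a larger constant. Set $K=0$ up to a time close enough to $T_c$, and apply consecutive rounds from then on. The argument leading to~\eqref{Eq:Final} gives $x(t)\to0$.
\end{proof}

\end{document}
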